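# Composition Is Tight up to Constants for the Two-Cluster Gibbs Sampler of Private Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering fits a union of low-dimensional subspaces to a dataset. Wang, Wang and Singh proposed to do this privately with a Gibbs sampler whose stationary distribution is $\varepsilon$-differentially private, and observed that the guarantee is only asymptotic. We determine the worst-case privacy of a finite run. We consider two clusters of any dimension, exact conditional updates, $\varepsilon\le1$ and any data-independent initialization. For $T$ above an absolute constant and sufficiently small $\delta\le\varepsilon^2$, releasing only the subspaces after $T$ sweeps has privacy parameter
$$\Theta\big(\min\{\varepsilon T,\ \varepsilon^2T+\varepsilon\sqrt{T\ln(1/\delta)}\}\big),$$
in the worst case over datasets in the unit ball of any size and ambient dimension. Up to a constant factor, this is the cost of releasing the entire trajectory. The leak can also be long-lived. For fixed $\varepsilon$ and subspace dimension and all large $n$, there are neighboring datasets of size $n$ that the output distinguishes with probability $1-n^{-\Omega(1)}$ at each time between $O(\varepsilon^{-2}\ln n)$ and $\exp(n^{\Omega(1)})$. The proof constructs data on which one subspace repeatedly measures a single record while the other adds up the measurements.

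## 1 Introduction

The exponential mechanism [17] turns a bounded loss into a private probability distribution. For clustering, this distribution is hard to sample directly, and one runs a Markov chain in its place. Wang, Wang and Singh [21] take this route for subspace clustering. Their Gibbs sampler alternates between drawing cluster labels and drawing subspaces, and it is the method they propose for practical use. Their privacy proof covers the stationary distribution. They point out that the sampler itself is therefore private only in the limit, and they examine its convergence empirically.

There are reasons to hope for a much better guarantee. Charging separately for each of $T$ sweeps gives a privacy loss that grows at least like $\varepsilon\sqrt T$, but this protects intermediate states that are never released. Each sweep discards the previous subspaces and leaves an $\varepsilon$-private distribution invariant. An adversary also has little freedom: the loss is squared distance to a subspace, the update rule is fixed, and only the data points can be chosen.

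We show that the choice of data points is enough. Our results concern the sampler with two clusters, exact conditional updates, $\varepsilon\le1$ and an arbitrary data-independent initialization. First, the composition bound is tight for the last iterate up to an absolute constant, for $T$ above a constant and sufficiently small $\delta\le\varepsilon^2$. Second, on worst-case datasets of size $n$, an almost complete failure of privacy can begin after $O(\varepsilon^{-2}\ln n)$ sweeps and last for $\exp(n^{\Omega(1)})$ sweeps. The main tool is a simulation lemma, which realizes a general class of noisy dynamical systems inside the sampler using polynomially many points.

**Related work** Guarantees for private samplers commonly come from closeness to the stationary distribution [20, 4] or from composition, which Foulds et al. [13] apply to Gibbs updates. For noisy gradient methods, hiding the trajectory can improve on composition under convexity or related structural assumptions [12, 9, 2, 4].

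The closest negative results concern gradient methods. Heller and Fetaya [15] show, with a linear regression example, that stochastic gradient Langevin dynamics can have arbitrarily large privacy loss at intermediate times even though the posterior is private. Annamalai [3] shows that hiding the trajectory of DP-SGD gives no improvement for general non-convex losses; see also [8]. His construction designs a loss that stores a running test statistic in the iterate, and we borrow the idea of accumulating such a statistic. In our setting the loss is prescribed and bounded, and every step preserves a purely private distribution, so the accumulator must be built from data points. Our construction is also in the spirit of clocked computation in symmetric neural networks [18] and of gadget lower bounds for Lloyd's method [19]. We know of no earlier finite-time privacy lower bound for the sampler of [21].

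## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\Phi$ for the standard normal distribution function. A vector $y$ is identified with the linear form $y(x)=\langle y,x\rangle$, and a symmetric matrix $A$ with the quadratic form $A(x)=x^\top Ax$. Congruences are modulo 3.

The Bingham distribution $\mathrm{Bing}_q(A)$ on $q$-dimensional subspaces has density proportional to $\exp(\operatorname{tr}AP)$ with respect to the uniform measure, where $P$ is the orthogonal projection onto the subspace. When $q=1$ we represent a line by a unit vector, defined up to sign.

### 2.2 The Gibbs sampler

A dataset $\mathcal X$ is a list of points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$. Throughout, $0<\varepsilon\le1$ and $\beta=\varepsilon/2$. The state of the sampler is a pair of $q$-dimensional subspaces with projections $P_1,P_2$. One *sweep* consists of the two conditional updates in Section 4.1 of [21]:

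1. Draw labels $z_i\in\{1,2\}$ independently, with $\Pr[z_i=\ell]\propto\exp(\beta\|P_\ell x_i\|^2)$.
2. For $\ell=1,2$ independently, draw the $\ell$th subspace from $\mathrm{Bing}_q\big(\beta\sum_{z_i=\ell}x_ix_i^\top\big)$.

The initial pair is drawn from a distribution that may depend on public parameters such as $n,d,q,\varepsilon$, but not on the data.

### 2.3 Differential privacy

**Definition 2.1** ([11]). *Two datasets are neighbors if they differ in one point. An algorithm $\mathcal A$ is $(\varepsilon',\delta)$-differentially private if $\Pr[\mathcal A(\mathcal X)\in\mathcal E]\le e^{\varepsilon'}\Pr[\mathcal A(\mathcal X')\in\mathcal E]+\delta$ for all neighbors $\mathcal X,\mathcal X'$ and all events $\mathcal E$.*

The stationary distribution of the sampler is $(\varepsilon,0)$-private [21, Proposition 4.1]. The standard arguments of [13, 20] give the following finite-time guarantees, proved in Appendix A.

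**Proposition 2.2.** *Let $0<\delta<1$. The whole trajectory of $T$ sweeps is $(\varepsilon',\delta)$-private with*
$$\varepsilon'=\min\big\{2\varepsilon T,\ 2\varepsilon^2T+2\varepsilon\sqrt{2T\ln(1/\delta)}\big\}.$$
*If $T\ge e^{\varepsilon n/2}\ln(4/\delta)$, the last iterate is $(\varepsilon,\delta)$-private.*

## 3 Privacy lower bounds for the last iterate

### 3.1 Main results

The adversary uses a simple test that needs neither the labels nor the order of the subspaces. For a unit vector $e$, let $\mathcal E_t(e)$ be the event that $\|P_1e\|^2+\|P_2e\|^2\ge1/2$ after $t$ sweeps. We describe its power in the form used for Gaussian differential privacy [10].

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds for the sampler of Section 2.2. Let $q\ge1$, $T\ge C$ and $R\ge\max\{T,q,1/\varepsilon\}$ be integers, and let $|\psi|\le c\sqrt T$. There is a dimension $d\le R^C$ such that, for every $n\ge R^C$ and every initial distribution, there are neighbors $\mathcal X,\mathcal X'$ of size $n$ and a unit vector $e$ with*
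$$\Pr_{\mathcal X'}[\mathcal E_t(e)]\le\Phi(\psi)+\frac1R,\qquad \Pr_{\mathcal X}[\mathcal E_t(e)]\ge\Phi\big(\psi+c\varepsilon\sqrt T\big)-\frac1R$$
*for all $t$ with $T\le t\le e^{R/2}$.*

The two corollaries below are proved in Appendix D. For the first, fix $q$ and an initial distribution for each $(n,d)$. Let $\varepsilon_T(\delta)$ be the infimum of those $\varepsilon'$ for which the pair of subspaces after $T$ sweeps is $(\varepsilon',\delta)$-private for all $n$ and $d$.

**Corollary 3.2** (Composition is tight). *There is an absolute constant $\delta_0>0$ such that, for $T\ge C$ and $0<\delta\le\min\{\varepsilon^2,\delta_0\}$,*
$$\varepsilon_T(\delta)=\Theta\big(\min\{\varepsilon T,\ \varepsilon^2T+\varepsilon\sqrt{T\ln(1/\delta)}\}\big).$$
*The implied constants are absolute.*

**Corollary 3.3** (The leak persists). *There are absolute constants $c',C'>0$ such that the following holds whenever $n\ge C'$ and $q,1/\varepsilon\le n^{c'}$. For some $d\le n$ and every initial distribution, there are neighbors $\mathcal X,\mathcal X'$ of size $n$ and a unit vector $e$ with*
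$$\Pr_{\mathcal X'}[\mathcal E_t(e)]\le n^{-c'},\qquad\Pr_{\mathcal X}[\mathcal E_t(e)]\ge1-n^{-c'}$$
*for all $t$ with $C'\varepsilon^{-2}\ln n\le t\le\exp(n^{c'})$.*

### 3.2 Discussion

At stationarity, every test errs with probability at least $1/(1+e^\varepsilon)$ on one of any two neighbors. Corollary 3.3 thus shows that privacy is not monotone in the running time: it is perfect at the start, can be lost almost completely, and eventually returns. Together with Proposition 2.2, it shows that for fixed $\varepsilon$ and $\delta$ the worst-case time after which $(\varepsilon,\delta)$-privacy holds is $\exp(n^{\Theta(1)})$.

One of the convergence diagnostics in [21] is the normalized Frobenius norm of the time average of the sampled bases. With exact updates, it cannot certify convergence. A Bingham basis $U$ has the same conditional law as $-U$, so bases at different times are uncorrelated. The diagnostic therefore has mean square exactly $1/t$ at time $t$ on every dataset, including ours.

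Our results are worst-case statements. The exponent $C$ is very large, and the datasets consist mostly of short vectors. They rule out better general guarantees, but they do not give a practical attack on the experiments of [21]. Those experiments also approximate each Bingham draw by an inner Markov chain [16], which we do not analyze.

## 4 Construction of the datasets

We first show that the sampler can simulate a family of processes on pairs of lines, which we call circuits. We then design a circuit that accumulates information about one record. From now on, $R$ exceeds a sufficiently large absolute constant.

### 4.1 Circuits

A *circuit* on $\mathbb R^D$ consists of a symmetric matrix $B$ and vectors $y_1,\dots,y_J$, called *channels*. It is run with a *record* $x_0$ in the unit ball. Its state is a pair of lines $(u,v)$, except that it starts at $(0,0)$.

In one step, draw independent standard normal variables $g_j$ and put
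$$h_j=y_j(v)^2-y_j(u)^2+g_j,\qquad H=\sum_jh_jy_jy_j^\top.\tag1$$
Independently draw $\chi\in\{0,1\}$, with the odds of $\chi=1$ equal to $\exp(\beta x_0(u)^2-\beta x_0(v)^2)$. Then draw $u'\sim\mathrm{Bing}_1(A_u)$ and $v'\sim\mathrm{Bing}_1(A_v)$ independently, where
$$A_u=B-H+\beta\chi\,x_0x_0^\top,\qquad A_v=B+H+\beta(1-\chi)\,x_0x_0^\top.\tag2$$

A unit vector $x$ is a *near-maximizer* of $A$ if $A(x)\ge\lambda_{\max}(A)-R^2$. A transition $(u,v)\to(u',v')$ is *tame* if $u',v'$ are near-maximizers of $A_u,A_v$ for some $\chi$ and some $g$ with $\max_j|g_j|\le R$.

Given a subspace $V\subseteq\mathbb R^d$ with projection $\Pi_V$, the *shadow* of a projection $P$ is a top unit eigenvector of $\Pi_VP\Pi_V$ in $V$. By convention, the shadows at time zero are $(0,0)$.

**Lemma 4.1** (Simulation). *For every constant $a$ there is a constant $C_a$ with the following property. Let $R\ge C_a$ and $q,1/\varepsilon\le R$, and consider a circuit with $D\le2R$ and $J,\|B\|,\|y_j\|\le R^a$. There is $d\le R^{C_a}$, depending only on $R$ and $a$, such that for every $n\ge R^{C_a}$ and every initial distribution one can choose an isometric copy $V$ of $\mathbb R^D$ in $\mathbb R^d$ and a dataset $\mathcal X_0$ of size $n-1$ as follows. For every record $x_0\in V$, the sampler on $(\mathcal X_0,x_0)$ satisfies:*

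1. *Its shadows up to time $R$ are within total variation distance $R^{-2}$ of the circuit's trajectory.*
2. *With probability at least $1-R^{-2}$, at all times up to $e^{R/2}$ the transitions of the shadows are tame, and the shadows $(u,v)$ satisfy $\|\Pi_VP_1\Pi_V-uu^\top\|\le1/R$ and $\|\Pi_VP_2\Pi_V-vv^\top\|\le1/R$.*

The proof is in Appendix B.

### 4.2 A circuit that accumulates measurements

Let $M=\lfloor(T-2)/3\rfloor$, $\tau=3M+1$ and $D=\tau+5$. We assume $M\ge200$. Name the coordinates of $\mathbb R^D$
$$p_1,p_2,\qquad w_1,\dots,w_\tau,\qquad r,\ l_+,\ l_-.$$
Set
$$b=R^5,\qquad G=R^{140},\qquad\Gamma=G^2,\qquad L=\Gamma^{10}.$$
We use the rescaled coordinates $\xi=\Gamma r$ and $\lambda_\pm=Ll_\pm$, and write $\eta=(\xi,\lambda_+,\lambda_-)$.

Let $\Omega$ be a four-wise independent multiset of $O(R^2)$ vectors in $\{\pm1\}^\tau$ (Theorem E.1). The *clock channels* are
$$y_\omega=(G/|\Omega|)^{1/4}\sum_s\omega_s\sqrt s\,w_s,\qquad\omega\in\Omega.$$
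There are nine further *control channels*:

| Name | Linear form |
|---|---|
| carries | $y_{c\pm}=b\sum_sw_s\pm\xi/b$ |
| gates, $j=0,1,2$ | $y_j=b\sum_{s\equiv j}w_s+\xi/b+\mathbf 1_{\{j=1\}}p_1$ |
| latches | $y_{l\pm}=bw_\tau+(\lambda_\pm\pm\xi)/b$ |
| inhibitors | $y_{i\pm}=(\lambda_+\pm\lambda_-)/b^2$ |

For a threshold $\theta$ with $|\theta|\le R^2$, let
$$B=-\frac G2\sum_s(s-1)^2w_s^2-7\xi^2-\frac{\lambda_+^2+\lambda_-^2}2+\frac\theta{2b^2}(\lambda_+^2-\lambda_-^2).\tag3$$
The record is either the unit vector along $p_1$ (*present*) or zero (*absent*).

The intended behavior is as follows. After the first step, one line $v$ lies near the $w_1$ axis, and it advances one axis per step. The other line $u$ stays near the $(p_1,p_2)$ plane. In each period of three steps, gate 1 pins $u$, releases it, and then measures its angle. During the release, a present record biases the angle by order $\varepsilon$. The measurements are summed in the tiny coordinate $r$ of $v$, which the carries pass from one step to the next. Finally the sum is compared with $\theta$, and $v$ locks onto the $l_+$ or the $l_-$ axis.

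To state this precisely, let $\pi_a$ be the law of $\cos^2\varphi$ when the angle $\varphi$ has density proportional to $\exp(a\cos^2\varphi)$. A *measurement* is obtained by drawing $g\sim\mathcal N(0,1)$ and an independent fair bit $\chi$, and then sampling from $\pi_{\beta\chi-g}$ if the record is present, or from $\pi_{-g}$ if it is absent.

Let $\mathcal U_\pm$ be the set of pairs that, possibly after exchanging $u$ and $v$, satisfy
$$1-l_\pm(v)^2\le R^{-2},\qquad l_+(u)^2+l_-(u)^2\le1/\Gamma.$$

**Lemma 4.2** (Accumulation). *There is $\sigma^2\in[15M,16M]$, depending only on $M$, with the following property. Let $W$ be the sum of $M$ independent measurements and an independent $\mathcal N(0,\sigma^2)$ variable. The circuit can be coupled with $W$ so that, with probability $1-O(R^{-2})$, its state at time $\tau+1$ lies in $\mathcal U_-$ if $W>\theta$ and in $\mathcal U_+$ otherwise.*

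**Lemma 4.3** (Persistence). *No tame transition leaves $\mathcal U_+$ or $\mathcal U_-$.*

**Lemma 4.4** (Testing). *Write $W$ and $W'$ for the sum in Lemma 4.2 when the record is present and absent, respectively. Let $|\psi|\le\sqrt M/12$, and define $\theta$ by $\Pr[W'>\theta]=\Phi(\psi)$. Then $|\theta|\le2M$ and $\Pr[W>\theta]\ge\Phi(\psi+c_1\varepsilon\sqrt M)$ for an absolute constant $c_1>0$.*

Lemmas 4.2 and 4.3 are proved in Appendix C, and Lemma 4.4 in Appendix D.

*Proof of Theorem 3.1.* Choose $\theta$ by Lemma 4.4 and apply Lemma 4.1 with $a=6000$. Let $\mathcal X$ and $\mathcal X'$ be $\mathcal X_0$ extended by the present and the absent record. Let $e$ be the unit vector along $l_-$.

We have $\tau+1\le T\le R$. By Lemma 4.1(1) and Lemma 4.2, except with probability $O(R^{-2})$, the shadows at time $\tau+1$ lie in the set $\mathcal U_\pm$ selected by the sum of measurements. By Lemma 4.1(2) and Lemma 4.3, except with a further probability $R^{-2}$, they stay there until time $e^{R/2}$ and continue to approximate the projections.

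On this event, $\mathcal E_t(e)$ holds in $\mathcal U_-$ and fails in $\mathcal U_+$. Since $M=\Theta(T)$, Lemma 4.4 gives the result for sufficiently small $c$ and large $C$. ∎

## 5 Conclusion

For two clusters, exact updates and a data-independent start, hiding the trajectory of the subspace clustering Gibbs sampler improves its worst-case privacy by at most a constant factor in the range of Corollary 3.2. Waiting for the stationary guarantee can take $\exp(n^{\Omega(1)})$ sweeps. It remains open how the privacy loss depends on the number of clusters, and whether the same bounds hold when all points have unit norm.

## Appendix A Basic properties of Bingham distributions and of the sampler

We repeatedly use the following fact. If two unnormalized log-densities differ by at most $\alpha$ everywhere, then the normalized densities are within a factor $e^{2\alpha}$, and their total variation distance is at most $2\alpha$.

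**Lemma A.1.** *If $P\sim\mathrm{Bing}_q(A)$ in $\mathbb R^m$, then $\operatorname{tr}AP$ falls short of its maximum by $s$ or more with probability at most $e^{1-s}\big(6q(1+\|A\|)\big)^{mq}$.*

*Proof.* Let $\rho=1/(2q(1+\|A\|))$. By the volume bound, the orthonormal $m\times q$ frames are covered by $(3/\rho)^{mq}$ spectral-norm balls of radius $\rho$ centered at frames. By invariance, every such ball has measure at least $(\rho/3)^{mq}$.

On the ball around a maximizing frame, $\operatorname{tr}U^\top AU$ is within $2q\|A\|\rho\le1$ of its maximum. The normalizing constant is therefore at least $e^{\max-1}(\rho/3)^{mq}$, and the claim follows. ∎

In particular, suppose $D\le2R$ and $\|A\|\le R^{O(1)}$. Then a draw from $\mathrm{Bing}_1(A)$ in $\mathbb R^D$ is a near-maximizer except with probability $e^{-R}$.

*Proof of Proposition 2.2.* Fix the current subspaces and replace one point. This changes the unnormalized log-probabilities of that point's label by at most $\beta$. Given all labels, it changes the unnormalized log-density of one subspace by at most $\beta$. Each sweep is thus $(2\varepsilon,0)$-private, and Theorem E.5 gives the first claim.

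From any state, each label takes each value with probability at least $e^{-\beta}/2$. The law of the label vector therefore dominates $e^{-\beta n}$ times the uniform law. By coupling, the distance to stationarity after $T$ sweeps is at most $(1-e^{-\beta n})^T\le\delta/4$. Transferring the stationary guarantee costs $(1+e^\varepsilon)\delta/4\le\delta$. ∎

## Appendix B Proof of Lemma 4.1

Let $K$ be a power of $R$, depending only on $R$ and $a$, that bounds $\|B\|$, $\sum_j\|y_j\|^2$ and $\sum_j\|y_j\|^4$, and that bounds $\|A_u\|,\|A_v\|$ whenever $\max_j|g_j|\le R$. Put $\zeta=1/(KR^4)$ and $d=4R^6/\zeta$.

Call a state with shadows $(u,v)$ *regular* if
$$\|\Pi_VP_1\Pi_V-uu^\top\|_*\le\zeta,\qquad\|\Pi_VP_2\Pi_V-vv^\top\|_*\le\zeta.$$

**The embedding.** For a uniformly random $V$, the expectation of $\operatorname{tr}\Pi_V(P_1+P_2)$ under the initial distribution is $2qD/d$. Fix a $V$ for which it is at most this value. By Markov's inequality, the initial state is regular, with shadows $(0,0)$, except with probability $R^{-4}$. Decompose $\mathbb R^d=F\oplus V\oplus Z$ orthogonally, with $\dim F=q-1$.

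**The dataset.** Choose $N_1,N_2,N_3$, in this order, as sufficiently large powers of $R$. For $N_2\ge K(1+\sqrt{N_1})$, the matrix
$$B+N_2\Pi_V+2N_2\Pi_F-\sqrt{N_1}\sum_jy_jy_j^\top$$
is positive semidefinite with norm at most $2N_2$. Write it as $\sum_if_if_i^\top$ with at most $D+q$ orthogonal vectors $f_i$. The dataset $\mathcal X_0$ contains:

- $N_1$ copies of $\big(2/(\beta\sqrt{N_1})\big)^{1/2}y_j$ for each $j$;
- $N_3$ copies of $\big(2/(\beta N_3)\big)^{1/2}f_i$ for each $i$;
- zero vectors, to reach size $n-1$.

For large $N_1,N_3$ these points lie in the unit ball, and only $R^{O(1)}$ of them are nonzero.

**The label update.** Start from a regular state. Give each point the sign $-1$ or $+1$ according as its label is 1 or 2. The sign of a point $x$ has mean $\tanh(\beta x^\top(P_2-P_1)x/2)$.

Let $\tilde h_j$ be $N_1^{-1/2}$ times the sum of the signs of the copies belonging to $y_j$, and put $\tilde H=\sum_j\tilde h_jy_jy_j^\top$. Let $\bar s_i$ be the average sign of the copies belonging to $f_i$, and put $E=\sum_i\bar s_if_if_i^\top$. Let $\chi$ indicate that $x_0$ has label 1. Subtracting $N_2I$ does not change a Bingham distribution, and after doing so the two Bingham parameters are exactly
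$$\begin{aligned}&N_2(\Pi_F-\Pi_Z)+B-\tilde H+\beta\chi\,x_0x_0^\top-E,\\&N_2(\Pi_F-\Pi_Z)+B+\tilde H+\beta(1-\chi)\,x_0x_0^\top+E.\end{aligned}\tag4$$

Put $m_j=y_j(v)^2-y_j(u)^2$. The $\tilde h_j$ are independent, and regularity gives
$$|\mathbb E\tilde h_j-m_j|\le2\zeta\|y_j\|^2+O(K^3/N_1),\qquad\operatorname{Var}\tilde h_j=1-O(K^2/N_1).$$
By Theorem E.2, they can be coupled with the variables in (1) so that
$$\mathbb E\|\tilde H-H\|\le2\zeta K+O(K^4/\sqrt{N_1})=O(R^{-4}).\tag5$$
The bit $\chi$ is independent of them, and its law is within $O(\zeta)$ of its law in the circuit.

By Hoeffding's inequality, except with probability $e^{-R}$, we have $|\tilde h_j-m_j|\le R$ for all $j$ and $|\bar s_i|\le2N_2/N_3+R/\sqrt{N_3}$ for all $i$. For large $N_3$, the second bound gives $q\|E\|\le R^{-4}$. Dropping $E$ from (4) then changes the densities by a factor $1+O(R^{-4})$.

**The subspace update.** It remains to consider $P\sim\mathrm{Bing}_q(N_2(\Pi_F-\Pi_Z)+A)$, where $A$ is supported on $V$ and $\|A\|\le K$. Define the nonnegative quantities
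$$\alpha_F=q-1-\operatorname{tr}\Pi_FP,\qquad\alpha_Z=\operatorname{tr}\Pi_ZP.$$
If $\alpha_F+\alpha_Z>\zeta$, the log-density is at least $N_2\zeta-2qK$ below its maximum. By Lemma A.1, this has probability at most $e^{-R}$ when $N_2$ is large.

Suppose $\alpha_F+\alpha_Z\le\zeta$. The subspace contains a unit vector orthogonal to $F$, so the top eigenvalue of $\Pi_VP\Pi_V$ lies in $[1-\alpha_Z,1]$. Its trace is $1+\alpha_F-\alpha_Z$. Hence the shadow $x$ is unique up to sign, and
$$\|\Pi_VP\Pi_V-xx^\top\|_*\le\alpha_F+\alpha_Z\le\zeta.$$
In particular, $|\operatorname{tr}AP-A(x)|\le R^{-4}$.

Condition on the orbit of $P$ under the orthogonal group of $V$. The quantities $\alpha_F,\alpha_Z$ are constant on the orbit, and the shadow is uniform under the invariant measure on it. Thus the conditional density of the shadow is within a factor $e^{2R^{-4}}$ of $\mathrm{Bing}_1(A)$ on $V$. By Lemma A.1 in dimension $D$, the shadow is a near-maximizer of $A$ except with probability $O(e^{-R})$.

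**Conclusion.** From any regular state, the next state is regular and the transition is tame, except with probability $O(e^{-R})$. By (5), the law of the next pair of shadows is within $O(R^{-4})$ of one circuit step. Coupling $R$ successive steps proves the first claim. A union bound over $e^{R/2}$ steps proves the second. ∎

## Appendix C Analysis of the circuit

Every control channel has the form
$$y_j=b\sum_sa_j(s)w_s+\ell_j(\eta)/b+\mathbf 1_{\{j=1\}}p_1,$$
where $a_j(s)\in\{0,1\}$ and the linear form $\ell_j$ has coefficients of magnitude at most one. Put $a_j(0)=0$. Write $e_s$ for the unit vector along $w_s$.

In the first step, the clock channels contribute $\nu=\sum_\omega g_\omega y_\omega(e_1)^2\sim\mathcal N(0,G)$ to $H(e_1)$. The circuit is invariant under exchanging $u$ with $v$, $g$ with $-g$, and $\chi$ with $1-\chi$. Since $\mathcal U_\pm$ are symmetric in $u,v$, we may condition on $\nu>0$. This does not affect the noise of the control channels. We then have $\nu\ge R^{67}$ with probability $1-O(R^{-3})$.

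For $1\le t\le\tau$, call $(u,v)$ *good at time $t$* if:

- **(G1)** $1-w_t(v)^2\le R^{-40}$, $\|w(u)\|\le R^{-20}$, and $|w_{t+1}(v)|\le R^{-30}$ when $t<\tau$;
- **(G2)** $\|\eta(u)\|\le R^2$, and $|p_1(u)|\le R^{-3}$ when $t\equiv2$;
- **(G3)** $\|\eta(v)\|\le R^3$.

We choose the sign of $v$ so that $w_t(v)>0$, and put $p(u)=p_1(u)^2/(p_1(u)^2+p_2(u)^2)$. The state $(0,0)$ is good at time zero, with $p(0)=0$.

In a good state, every control channel satisfies
$$y_j(v)=ba_j(t)+\ell_j(\eta(v))/b+O(R^{-14}),\qquad y_j(u)=\mathbf 1_{\{j=1\}}p_1(u)+O(R^{-3}).$$
Consequently
$$h_j=b^2a_j(t)+2a_j(t)\ell_j(\eta(v))-\mathbf 1_{\{j=1\}}p(u)+g_j+O(R^{-3}).\tag6$$
If $|g_j|\le R$, this gives $h_j=b^2a_j(t)+O(R^3)$ and $h_j\ge-2R$.

### C.1 The clock advances

**Lemma C.1.** *Let $(u,v)$ be good at time $t<\tau$. Suppose $\max_j|g_j|\le R$, and $\nu\ge R^{67}$ if $t=0$. Then any near-maximizers $u',v'$ of $A_u,A_v$ satisfy (G1) and (G2) at time $t+1$. Moreover, $\|\eta(u')\|=O(R)$ and $\|\eta(v')\|\le\sqrt G$.*

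*Proof.* Split each of $A_u,A_v$ into a *clock part*, consisting of the clock channels and the first term of (3), and a remainder.

**The remainder.** At a unit vector, write a control channel as $y_j=\alpha_j+\ell_j(\eta)/b$, where $\alpha_j=O(b\sqrt R)$. The sum $\sum_ja_j(t)\ell_j(\eta)^2$ equals $3\xi^2$ for $1\le t<\tau$ and vanishes for $t=0$. Expanding the squares and using (3) and (6), either remainder is at most
$$O(b^4R)+O(b^2\sqrt R)\|\eta\|-\big(\tfrac12-O(R^{-7})\big)\|\eta\|^2\le O(R^{21})-\|\eta\|^2/4.\tag7$$
When $\eta=0$, its absolute value is $O(R^{21})$.

**The clock channels.** For vectors $x,x'$ with clock coordinates $w,w'$, four-wise independence gives
$$\sum_\omega y_\omega(x)^2y_\omega(x')^2=G\Big[\sum_ssw_s^2\sum_ssw_s'^2+2\sum_{s\ne s'}ss'w_sw_{s'}w'_sw'_{s'}\Big].\tag8$$
The noise form $\sum_\omega g_\omega y_\omega y_\omega^\top$ has norm at most $R\tau\sqrt{G|\Omega|}=O(R^{73})$.

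**(G1) when $t=0$.** For a unit vector, let $\varrho=\|(w_2,\dots,w_\tau)\|$. The noise form equals $\nu w_1^2+O(R^{73})\varrho$, and $O(R^{73})\varrho\le G\varrho^2/4+O(R^6)$. Compare $v'$ with $e_1$. Compare $u'$ with the $p_2$ axis, on which $A_u$ vanishes. Using (7), we get
$$\nu\big(1-w_1(v')^2\big)+G\varrho(v')^2/4+\|\eta(v')\|^2/4=O(R^{21}),$$
$$\nu\,w_1(u')^2+G\varrho(u')^2/4=O(R^{21}).$$
These imply (G1) and the bound on $\eta(v')$.

**(G1) when $t\ge1$.** By (G1) and (8), the clock channels contribute to $H$ the form
$$G\Big[t\sum_ssw_s^2+w_t\langle\kappa,w\rangle+\rho(w)\Big].\tag9$$
Here $\kappa_t=0$ and $\kappa_s=4ts\,w_t(v)w_s(v)$ for $s\ne t$. The quadratic form $\rho$ collects all other terms, including the noise and the contribution of $u$. We have
$$\|\kappa\|\le4R^{-18},\qquad|\kappa_{t+1}|\le4R^{-28},\qquad\|\rho\|=O(R^{-38}).$$

The leading coefficient of $w_s^2$ in $A_v/G$ is
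$$ts-(s-1)^2/2=t+t^2/2-(s-t-1)^2/2.$$
Put $\Delta^2=1-w_{t+1}(v')^2$ and compare $v'$ with $e_{t+1}$. By (7) and (9),
$$-R^2\le G\big(-\Delta^2/3+5R^{-28}\Delta\big)+O(R^{21})-\|\eta(v')\|^2/4.$$
Thus $\Delta=O(R^{-28})$ and $\|\eta(v')\|=O(R^{42})\le\sqrt G$.

When $t+2\le\tau$, we need a sharper bound on $\gamma=w_{t+2}(v')$. Let $f=e_{t+2}$ and $Q=\lambda_{\max}(A_v)I-A_v\succeq0$. Then $Q(f)\ge A_v(e_{t+1})-A_v(f)\ge G/4$. The Cauchy–Schwarz inequality for $Q$ gives
$$\big|Q(f)\gamma-f^\top A_v(v'-\gamma f)\big|=|f^\top Qv'|\le R\sqrt{Q(f)}.$$
The clock part contributes at most $G(|\kappa_{t+2}|\Delta+\|\rho\|)=O(GR^{-38})$ to $|f^\top A_v(v'-\gamma f)|$. The control channels contribute $O\big(b^3(b\sqrt R+R^{42}/b)\big)$, which is smaller. Hence $|\gamma|=O(R^{-38})$.

By (9), the clock part of $A_u$ is at most $-G\|w\|^2/2$. Comparison with the $p_2$ axis gives $G\|w(u')\|^2=O(R^{21})$. This completes (G1).

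**(G2).** Let $u''$ be a unit vector with the same clock coordinates as $u'$, with $\eta=0$ and with $p_1=0$. The clock parts agree at $u'$ and $u''$, and every control channel is $O(R^{-14})$ at $u''$. At $u'$, every control channel has square $O(1+\|\eta(u')\|^2/b^2)$. Since $h_j\ge-2R$, and $h_1\ge b^2/2$ when $t\equiv1$,
$$-R^2\le A_u(u')-A_u(u'')\le O(R)-\frac{\|\eta(u')\|^2}3-\mathbf 1_{\{t\equiv1\}}\frac{b^2}2y_1(u')^2.$$
So $\|\eta(u')\|=O(R)$. When $t\equiv1$ we also get $y_1(u')=O(R^{-4})$, and hence $p_1(u')=O(R^{-4})$. ∎

### C.2 The measurements are added

**Lemma C.2.** *Let $(u,v)$ be good at time $t$, with $1\le t<\tau$, and let $j\equiv t+1$ index a gate. Except with probability $O(R^{-3})$, the next step can be coupled so that*
$$\begin{aligned}\xi(v')&=\xi(v)+\tfrac14\Big[-\mathbf 1_{\{t\equiv0\}}p(u)+g_{c+}-g_{c-}+g_j+\mathbf 1_{\{t+1=\tau\}}(g_{l+}-g_{l-})\Big]+\gamma_0/\sqrt8,\\ \lambda_\pm(v')&=2\cdot\mathbf 1_{\{t+1=\tau\}}\,g_{l\pm}+\gamma_\pm,\end{aligned}\tag{10}$$
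*where $\gamma_0,\gamma_\pm$ are fresh independent standard normal variables. When $t\equiv2$, the coupling can also make $p(u')$ a measurement independent of the past and of all normal variables in (10). For $t=0$, (10) holds with $1/4$ replaced by $1/7$ and $\sqrt8$ by $\sqrt{14}$.*

*Proof.* Fix $\chi$, and fix $g$ satisfying the hypotheses of Lemma C.1. Those hypotheses fail with probability $O(R^{-3})$. By Lemma A.1, the conclusions of Lemma C.1 then hold except with probability $2e^{-R}$.

**The law of $\eta(v')$.** Write $v'=(\sqrt{1-\|x\|^2}\,\bar v,\ x)$, where $x=(r,l_+,l_-)$ and $\bar v$ is a unit vector in the other coordinates. Under the uniform measure, $x$ is independent of $\bar v$ and has density proportional to $(1-\|x\|^2)^{\tau/2}$.

By Lemma C.1, we may restrict to the product region
$$1-w_{t+1}(\bar v)^2\le R^{-40},\qquad w_{t+1}(\bar v)>0,\qquad\|\eta\|\le\sqrt G.$$
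There $\|x\|^2\le G^{-3}$. Replacing $1-\|x\|^2$ by 1, both in the base density and in $A_v(v')$, changes the log-density by $O(1/G)$.

After this replacement, the log-density of $\eta$ given $\bar v$ is a quadratic polynomial. Since $y_i(\bar v)=ba_i(t+1)+O(R^{-14})$ for every control channel $i$, its linear part is
$$2\sum_ih_ia_i(t+1)\ell_i(\eta)=2(h_{c+}-h_{c-}+h_j)\xi+2\cdot\mathbf 1_{\{t+1=\tau\}}\sum_\pm h_{l\pm}(\lambda_\pm\pm\xi),$$
up to coefficient errors $O(R^{-9})$. Its quadratic part is $-4\xi^2-(\lambda_+^2+\lambda_-^2)/2$, up to coefficient errors $O(R^{-7})$. For $t=0$, the 4 is replaced by 7.

By (6), up to errors $O(R^{-3})$,
$$h_{c+}-h_{c-}=4\xi(v)+g_{c+}-g_{c-},\qquad h_j=g_j-\mathbf 1_{\{t\equiv0\}}p(u),\qquad h_{l\pm}=g_{l\pm}.$$
All linear coefficients are therefore $O(R^3)$. The resulting Gaussian has mean within $O(R^{-3})$ and covariance within $O(R^{-7})$ of those in (10). Its mass outside $\|\eta\|\le\sqrt G$ is at most $e^{-R}$. This proves (10), with total variation error $O(R^{-3})$.

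**The law of $p(u')$ when $t\equiv2$.** Write $(p_1,p_2)(u')=\varrho(\cos\varphi,\sin\varphi)$ and condition on the other coordinates of $u'$. By Lemma C.1, we may assume that $\varrho=1-O(R^{-40})$ and that $y_1(u')=\cos\varphi+O(R^{-4})$ uniformly in $\varphi$.

Only gate 1 and the record involve $\varphi$, and $h_1=g_1+O(R^{-3})$ by (6) and (G2). Up to a constant and an error $O(R^{-3})$, the log-density of $\varphi$ is thus $(\beta\chi-g_1)\cos^2\varphi$ if the record is present, and $-g_1\cos^2\varphi$ if it is absent.

By (G1) and (G2), $\chi$ is within $O(R^{-6})$ of a fair bit. The lines $u',v'$ are independent given $g$ and $\chi$. Finally $j=0$ in this case, so neither $g_1$ nor $\chi$ appears in (10). This proves the independence claim. ∎

### C.3 Proof of Lemma 4.2

Run the recursion (10) with independent measurements as the values of $p(u)$ at times $3,6,\dots,3M$. Except with probability $e^{-R}$, it satisfies $\|\eta\|\le R^3$ at all times up to $\tau$. By induction using Lemmas C.1 and C.2, the circuit can be coupled to stay good and follow this recursion through time $\tau$, except with probability $O(\tau R^{-3})=O(R^{-2})$.

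Take $\xi,\lambda_\pm$ from the recursion at time $\tau$, and $g_{l\pm}$ from the following step. Define
$$W=-\big[4\xi+2(\lambda_+-\lambda_-)+g_{l+}-g_{l-}\big].$$
By (10), $W$ is a sum of $M$ independent measurements and an independent centered normal variable. In each of the steps $t=1,\dots,3M$, the variables $g_{c\pm},g_j,\gamma_0$ contribute variance $3+2=5$. The first step contributes $16(3/49+1/14)<3$. The latch variables contribute $50+8+2=60$. Hence $15M\le\sigma^2\le15M+63\le16M$.

The density of $W$ is at most one. So, with probability $1-O(R^{-2})$, we have $|W-\theta|\ge R^{-2}$, and the step from time $\tau$ has $\max_j|g_j|\le R$ and produces near-maximizers. In this step the inhibitors have $h_{i\pm}=O(R)$, and therefore
$$A_v/L^2=k_+l_+^2+k_-l_-^2+(\text{a form of norm }O(R^{-19})),\qquad k_\pm=\frac{h_{l\pm}\pm\theta/2}{b^2}-\frac12.$$
By (6), $k_\pm=1/2+O(R^{-7})$ and
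$$k_+-k_-=\big(\theta-W+O(R^{-3})\big)/b^2.$$
The gap is at least $R^{-12}/2$, and $k_-$ is the larger coefficient exactly when $W>\theta$. Let $\Delta$ be the sine of the angle between $v'$ and the axis with the larger coefficient. Comparison with that axis gives
$$R^{-12}\Delta^2/2\le O(R^{-19})\Delta+R^2/L^2,$$
so $\Delta=O(R^{-7})$.

Up to a form of norm $O(\Gamma^{-8})$, the form $A_u/L^2$ is supported on the $(l_+,l_-)$ plane, where its matrix is $-\frac32I+O(R^{-7})$. Comparison with the $p_2$ axis gives $l_+(u')^2+l_-(u')^2=O(\Gamma^{-8})$. The new state therefore lies in the required set. ∎

### C.4 Proof of Lemma 4.3

We treat $\mathcal U_+$; the other case is symmetric. Put $\Lambda=L^2/b^2$ and $v_\pm=l_\pm(v)$.

As linear forms, the latches equal $\sqrt\Lambda\,l_\pm$ up to norm $O(\Gamma)$, and the inhibitors equal $\sqrt\Lambda(l_+\pm l_-)/b$. The other $O(R^2)$ channels have norm $O(\Gamma)$, and $\|B\|\le L^2$. In a tame transition it follows that
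$$A_v/\Lambda^2=N+O(\Gamma^{-8}),\qquad A_u/\Lambda^2=-N+O(\Gamma^{-8})$$
in spectral norm, where $N$ is supported on the $(l_+,l_-)$ plane and equals there
$$\begin{pmatrix}v_+^2&0\\0&v_-^2\end{pmatrix}+\frac2{b^4}\begin{pmatrix}v_+^2+v_-^2&2v_+v_-\\2v_+v_-&v_+^2+v_-^2\end{pmatrix}+O(1/\Gamma).$$
The last term is the contribution of $u$. Since $v_+^2\ge1-R^{-2}$, on this plane we have both $N=\operatorname{diag}(1,0)+O(R^{-2})$ and $N\succeq b^{-4}I$.

Put $\Delta^2=1-l_+(v')^2$. Comparing $v'$ with the $l_+$ axis gives $\Delta^2\le O(R^{-2})\Delta+R^2/\Lambda^2$, so $\Delta\le1/R$. Comparing $u'$ with the $p_2$ axis gives $l_+(u')^2+l_-(u')^2=O(b^4\Gamma^{-8})\le1/\Gamma$. ∎

## Appendix D Proofs of the testing bounds

### D.1 Proof of Lemma 4.4

Measurements lie in $[0,1]$, so $|\theta|\le M+\sigma|\psi|\le2M$.

**A monotone coupling.** The law $\pi_a$ has density proportional to $e^{ap}/\sqrt{p(1-p)}$ on $(0,1)$. For $0<x<1$, the derivative in $a$ of its distribution function at $x$ is $\operatorname{Cov}(\mathbf 1_{\{p\le x\}},p)<0$. Its quantile function $F_a^{-1}(U)$ therefore has a continuous, positive derivative in $a$. By compactness, this derivative is at least some absolute constant $c_0\in(0,1]$ for $|a|\le2$ and $U\in[1/4,3/4]$.

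Couple the present and absent measurements as $F^{-1}_{\beta\chi-g}(U)$ and $F^{-1}_{-g}(U)$, with $U$ uniform on $(0,1)$. Their difference is nonnegative. It is at least $c_0\beta$ when $\chi=1$, $|g|\le1$ and $U\in[1/4,3/4]$, an event of probability at least $1/6$.

Use the same normal summand in $W$ and $W'$, and put $\Delta=c_0\beta M/12$. Then $W\ge W'$, and Hoeffding's inequality gives $\Pr[W-W'<\Delta]\le e^{-M/72}$. Given the measurements, $W'$ has density at most $1/(\sigma\sqrt{2\pi})$. Hence
$$\Pr[W>\theta]\ge\Pr[W'>\theta-\Delta]-\frac{\Delta\,e^{-M/72}}{\sigma\sqrt{2\pi}}.\tag{11}$$

**Shifting the threshold.** Let $p$ be a measurement and $\gamma$ an independent standard normal variable. The log-density of $p+\gamma$ has second derivative $-1+\operatorname{Var}(p\mid p+\gamma)\le-3/4$. By Theorem E.3, $p+\gamma$ is distributed as a $(2/\sqrt3)$-Lipschitz function of a standard normal variable.

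Now $W'$ is a sum of $M$ such terms and an independent $\mathcal N(0,\sigma^2-M)$ variable. It is thus distributed as a function of a standard normal vector with Lipschitz constant $\sqrt{\sigma^2+M/3}\le2\sigma$. Put $\mu=\Delta/(4\sigma)$. Theorem E.4 and (11) give
$$\Pr[W>\theta]\ge\Phi(\psi+2\mu)-4\mu e^{-M/72}/\sqrt{2\pi}.$$

Since $2\mu\le\sqrt M/180$, we have $(|\psi|+2\mu)^2/2\le M/144$. For $M\ge200$, it follows that
$$\Phi(\psi+2\mu)-\Phi(\psi+\mu)\ge\mu e^{-M/144}/\sqrt{2\pi}\ge4\mu e^{-M/72}/\sqrt{2\pi}.$$
Therefore $\Pr[W>\theta]\ge\Phi(\psi+\mu)$, and $\mu\ge c_0\beta\sqrt M/192$. ∎

### D.2 Proof of Corollary 3.2

The upper bound is Proposition 2.2. For the lower bound, put
$$\mu=\tfrac12c\varepsilon\sqrt T,\qquad a=\tfrac12\min\big\{c\sqrt T,\sqrt{\ln(1/\delta)}\big\},\qquad\kappa=a\mu+\mu^2/2.$$
Apply Theorem 3.1 with $\psi=-a-\mu$ and $t=T$. Comparing normal densities gives $\Phi(-a-\mu)\le e^{-\kappa}\Phi(-a)$, so
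$$\Pr_{\mathcal X}[\mathcal E_T(e)]-e^{\kappa/2}\Pr_{\mathcal X'}[\mathcal E_T(e)]\ge(1-e^{-\kappa/2})\Phi(-a)-\frac{1+e^{\kappa/2}}R.$$

We have $1-e^{-\kappa/2}=\Omega(\varepsilon)=\Omega(\delta^{1/2})$ and $\Phi(-a)=\Omega(e^{-a^2})=\Omega(\delta^{1/4})$. The first term on the right therefore exceeds $2\delta$ if $\delta_0$ is small enough. Taking $R$ large gives $\varepsilon_T(\delta)\ge\kappa/2$. Finally,
$$\kappa=\Omega\big(\varepsilon^2T+\min\{\varepsilon T,\ \varepsilon\sqrt{T\ln(1/\delta)}\}\big),$$
which is at least the claimed order. ∎

### D.3 Proof of Corollary 3.3

Take
$$c'=\frac1{3C},\qquad R=\lfloor n^{1/C}\rfloor,\qquad T=\lceil8c^{-2}\varepsilon^{-2}\ln R\rceil,\qquad\psi=-\tfrac12c\varepsilon\sqrt T.$$
For large $n$ we have $C\le T\le R$ and $q,1/\varepsilon\le R$. By Theorem 3.1, each error probability is at most $e^{-\psi^2/2}+1/R\le2/R\le n^{-c'}$. The interval $[T,e^{R/2}]$ contains the stated range of times when $C'$ is large enough. ∎

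## Appendix E Results used from the literature

**Theorem E.1** ([1]). *For every $\tau\ge4$ there is a multiset of $O(\tau^2)$ vectors in $\{\pm1\}^\tau$ such that any four coordinates of a uniformly chosen member are independent fair signs.*

**Theorem E.2** ([14]). *Let $X_1,\dots,X_N$ be i.i.d. with mean zero and variance one. Then $N^{-1/2}\sum_iX_i$ can be coupled with a standard normal variable so that their expected absolute difference is $O(\mathbb E|X_1|^3/\sqrt N)$.*

**Theorem E.3** ([7]). *If a smooth positive probability density $f$ on $\mathbb R$ satisfies $(\ln f)''\le-\alpha<0$, then it is the image of the standard normal law under an $\alpha^{-1/2}$-Lipschitz map.*

**Theorem E.4** (Gaussian isoperimetry, [5]). *Let $g$ be a standard normal vector and let $f$ be $K$-Lipschitz. If $\Pr[f(g)>\theta]=\Phi(\psi)$, then $\Pr[f(g)>\theta-\Delta]\ge\Phi(\psi+\Delta/K)$ for all $\Delta\ge0$.*

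**Theorem E.5** ([11, 6]). *An adaptive composition of $T$ mechanisms, each $(\varepsilon_0,0)$-private, is $(T\varepsilon_0,0)$-private. For every $0<\delta<1$, it is also $\big(T\varepsilon_0^2/2+\varepsilon_0\sqrt{2T\ln(1/\delta)},\ \delta\big)$-private.*
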